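# Long Orbits of the Markowitz Fixed Point Map.

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A mean-variance investor who cannot sell short faces the problem

$$\begin{aligned} &\min_{x\in\mathbf R^p}\ \langle x,\Sigma x\rangle\\ &\langle x,\alpha\rangle\ge\mu\\ &\langle x,\mathrm e\rangle=1\\ &x\ge0,\end{aligned}\tag{1}$$

where $\mathrm e=(1,\dots,1)$. For a single-index covariance, the manuscript *Analytic Solutions to the Markowitz Problem* (2021), cited as [AS], reduces (1) to a fixed point of a map $\psi$ of the plane. Without the return constraint the map is scalar, and [AS] shows that iterating it succeeds within $p$ steps. With the constraint, [AS] instead searches the $O(p^2)$ regions on which $\psi$ is constant. Would iterating the planar map do better?

In the worst case it would not. The iteration can cycle through order $p^2$ regions, and when it converges it can still take order $p^2$ steps. For any fixed number $k$ of factors, the exact worst-case order is $p^{k+1}$. The examples are adversarial, but their risk parameters are not extreme. The factor variance can be prescribed, the specific variances can all equal a prescribed value, and all loadings can be arbitrarily close to 1.

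The one-factor minimum variance formula is due to Clarke et al. (2011). Kercheval and Sowunmi (2026) treat betas of either sign, and Gunther et al. (2026) give the fixed point condition for several factors. The scalar iteration is a form of the algorithm of Michelot (1986); see also Cominetti et al. (2014). In general the iteration is a primal-dual active set method, as in Hintermüller et al. (2002). Such methods can cycle for P-matrices (Ben Gharbia and Gilbert, 2012), and small positive definite examples appear in Curtis et al. (2015) and Armijo et al. (2022). Dussault et al. (2019) prove a linear lower bound for a variant with step sizes. We know of no earlier superlinear bound for a fixed number of factors.

## 2. The iteration

Let $\Sigma=\sigma^2BB^\top+\Delta$, where $B$ has rows $\beta_i\in\mathbf R^k$ and $\Delta=\operatorname{diag}(\delta_i^2)$. For $\omega=(\theta,\rho)\in\mathbf R^k\times\mathbf R$, put

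$$w_i(\omega)=\frac{\alpha_i+\rho-\langle\beta_i,\theta\rangle}{\delta_i^2},\qquad S(\omega)=\{i:w_i(\omega)>0\}.$$

For a set $S$ of assets, let $\omega_S$ be the solution, when it is unique, of the linear equations

$$\theta=\sigma^2\sum_{i\in S}w_i(\omega)\beta_i,\qquad \sum_{i\in S}w_i(\omega)(\alpha_i-\mu)=0.\tag{2}$$

Define $\psi(\omega)=\omega_{S(\omega)}$. For $k=1$ this is exactly the map $\mathbf A_\omega^{-1}\mathrm b_\omega$ of [AS].

Call a fixed point *proper* if $S(\omega)\neq\emptyset$. At such a point $(\Sigma w_+)_i\ge\alpha_i+\rho$, with equality on $S(\omega)$. The portfolio $x=w_+/\langle w_+,\mathrm e\rangle$ has mean $\mu$, so it satisfies the KKT conditions and solves (1).

We start the iteration at $\omega_0=\omega_S$ with $S$ the set of all assets.

**Theorem 2.1.** *Fix $k\ge1$. In every $k$-factor market with at most $p$ assets, the orbit of $\omega_0$ has at most $\sum_{j\le k+1}\binom pj$ points.*

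*Conversely, fix $\sigma,\delta,\varepsilon>0$. There is $c=c(k,\sigma,\delta,\varepsilon)>0$ such that, for all large $p$, each of the following occurs in some market with at most $p$ assets, factor variance $\sigma^2$, $\Delta=\delta^2I$, and all loadings in $(1-\varepsilon,1+\varepsilon)$.*

*(a) A proper fixed point exists, but the orbit of $\omega_0$ enters a cycle of length at least $cp^{k+1}$.*

*(b) The orbit of $\omega_0$ reaches a proper fixed point, but only after at least $cp^{k+1}$ steps.*

*Both behaviors persist under sufficiently small perturbations of the market.*

The minimum variance problem omits the return constraint. Its map is defined in the same way, with $\omega=\theta$, with $w_i=(1-\langle\beta_i,\theta\rangle)/\delta_i^2$, and with only the first equation of (2). Here $\omega_0=\psi(0)$.

**Theorem 2.2.** *For fixed $k\ge2$, Theorem 2.1 holds for the minimum variance map with $k+1$ replaced by $k$.*

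Thus the $p$-step guarantee of [AS] is lost on adding either a return constraint or a second factor.

## 3. A regression formulation

We first build long orbits for a simpler iteration, and turn them into markets in Section 7.

**Notations.**

1. $\mathbf 1$ is the vector of ones in $\mathbf R^d$ or $\mathbf R^k$.
2. A *system* consists of an integer $n\ge1$ and a finite list of functions $r_i(u)=t_i-\langle a_i,u\rangle$ on $\mathbf R^d$ with $\langle a_i,\mathbf 1\rangle=1$. Repetitions are allowed.
3. Suppose $r=t-\langle a,u\rangle$ has $s=\langle a,\mathbf 1\rangle>0$, and $hs^2$ is a positive integer. To include $r$ *with mass $h$* is to include $hs^2$ copies of $r/s$. The squares of these copies sum to $hr^2$.
4. $S(u)=\{i:r_i(u)>0\}$, and $T(S)$ is the minimizer of $\frac12\sum_{i\in S}r_i(u)^2+50n\langle\mathbf 1,u\rangle$. Equivalently, $T(S)$ solves
$$\frac1{50n}\sum_{i\in S}r_i(u)a_i=\mathbf 1.\tag{3}$$
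5. The *run* of the system is the sequence $S_{q+1}=S(T(S_q))$, where $S_0$ contains every index.
6. A set $S$ is *$C$-stable* if $\sum_{i\in S}a_ia_i^\top\succeq nI$, $|T(S)|\le C$, and $|r_i(T(S))|\ge1/(Cn)$ for every $i$ in the system.

**Proposition 3.1.** *For each $d\ge2$ there is a constant $C$ with the following property. For every integer $m\ge C$ there are two systems, each with $n\le Cm$, at most $Cn$ functions, and $|a_i|,|t_i|\le C$, such that:*

1. *In each system, every set of the run is $C$-stable, and some $C$-stable set $S_*$ satisfies $S(T(S_*))=S_*$.*
2. *The first run enters a cycle of length at least $m^d/C$.*
3. *The second run reaches $S_*$, but only after at least $m^d/C$ steps.*

Sections 4 to 6 prove this. Each coordinate of $u$ will carry a counter with order $m$ states, and the counters will have coprime periods. Combining coprime periods is a standard source of long orbits; see, for example, Kiwi et al. (1994). The work lies in making a least squares iteration count.

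## 4. Counting with one coordinate

The scalar map of [AS] first rises and then falls. We use this fold to move one state from the bottom of a list to the top.

Consider finitely many real *thresholds* $t$, with masses $h_t$. For $\nu\in\{0,1,2\}$ define

$$\varphi_\nu(y)=\frac{-15n+55\nu n+\sum_{t>y}h_t\,t}{n+\nu n+\sum_{t>y}h_t}.\tag{4}$$

We apply these maps in six *stages* $j\in\mathbf Z/6$, with

$$(\nu_0,\dots,\nu_5)=(0,0,0,2,1,0).$$

**Assumptions.**

1. $W\ge1000$ is an integer.
2. There are four *fixed* thresholds $-14,\,-4,\,-1,\,17$, with masses $Wn,\,Wn,\,2n,\,n$.
3. There is a *switch* threshold near $0$, with mass $Wn$.

Suppose for now that the switch is exactly $0$ and that there are no other thresholds. Formula (4) gives the table below. The first six rows form a cycle. The last three give the detour taken if the switch is counted at stage 3.

| stage | input | thresholds counted | output |
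|---|---|---|---|
| 0 | $-15$ | $-14,-4,-1,0,17$ | $\xi_1=-18W/(3W+4)\approx-6$ |
| 1 | $\xi_1$ | $-4,-1,0,17$ | $\xi_2=-2W/(W+2)\approx-2$ |
| 2 | $\xi_2$ | $-1,0,17$ | $0$ |
| 3 | $0$ | $17$ | $28$ |
| 4 | $28$ | none | $20$ |
| 5 | $20$ | none | $-15$ |
| 3 | $0$ | $0,17$ | $\eta=112/(W+4)$ |
| 4 | $\eta$ | $17$ | $19$ |
| 5 | $19$ | none | $-15$ |

We now split each stage into $m$ states, of which only the lowest takes the detour.

**Notations.**

1. The *nominal positions* $(\bar y_{0,s},\dots,\bar y_{5,s})$ are $(-15,\xi_1,\xi_2,0,\eta,19)$ for $s=1$, and $(-15,\xi_1,\xi_2,0,28,20)$ for $2\le s\le m$.
2. The permutations $\tau_0,\dots,\tau_3$ of $\{1,\dots,m\}$ are the identity. We set $\tau_4(1)=1$, $\tau_4(s)=m+2-s$ for $s\ge2$, and $\tau_5(s)=m+1-s$.
3. $\gamma=1/(6W+14)$.

The composition $\tau_5\circ\cdots\circ\tau_0$ sends $1$ to $m$ and every other $s$ to $s-1$. It is an $m$-cycle.

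**Lemma 4.1.** *Let $m\ge2$, and let $n/m$ be sufficiently large in terms of $W$. There are numbers $y_{j,s}$ with the following properties. Use the four fixed thresholds together with the midpoints*

$$t_{j,s}=\tfrac12(y_{j,s}+y_{j,s+1}),\qquad 1\le s<m,$$

*where $t_{3,1}$ is the switch and every other midpoint has mass 1. Then*

1. $|y_{j,s}-\bar y_{j,s}|\le258(W+2)m/n$;
2. $y_{j,s+1}-y_{j,s}\ge2\gamma/n$, *and each $y_{j,s}$ is at distance at least $\gamma/n$ from every threshold;*
3. $\varphi_{\nu_j}(y_{j,s})=y_{j+1,\tau_j(s)}$.

*Proof.* Let $\bar t_{j,s}$ be the midpoints of the nominal positions. We declare in advance which thresholds are counted at state $(j,s)$. The list $A_{j,s}$ consists of

- the fixed thresholds exceeding $\bar y_{j,s}$;
- the $t_{j',s'}$ with $j'\ne j$ and $\bar t_{j',s'}>\bar y_{j,s}$;
- the $t_{j,s'}$ with $s'\ge s$.

There are no ties in the first two kinds of comparison.

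For an array $y$, let $\Lambda(y)_{j+1,\tau_j(s)}$ be the right side of (4), with $\nu=\nu_j$ and both sums taken over $A_{j,s}$. This defines an affine map $\Lambda$ of $\mathbf R^{6m}$.

**Claim 1.** $\Lambda$ has a fixed point $y$, and it satisfies property 1.

> The positions and the thresholds can be chosen consistently.

*Proof of claim 1.* Take $n\ge6m$. The midpoints have total mass at most $(W+1)n$, and every average includes the constant $-15$ with mass $n$. So $\Lambda$ contracts the maximum norm, with factor at most $(W+1)/(W+2)$.

Without the unit masses, the table says that $\Lambda(\bar y)=\bar y$. There are fewer than $6m$ unit masses, and all nominal values lie in $[-15,28]$. Hence $\|\Lambda(\bar y)-\bar y\|_\infty\le43\cdot6m/n$. The contraction principle gives the claim.

**Claim 2.** At this fixed point, $y_{j,s+1}-y_{j,s}\ge2\gamma/n$ for all $j$ and all $s<m$.

> A step up preserves the order of nearby states, and a step down reverses it.

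*Proof of claim 2.* Suppose $(j,s)$ is neither $(3,1)$ nor $(4,1)$. Then $A_{j,s}$ is $A_{j,s+1}$ together with the unit mass $t_{j,s}$. Let $N\le(3W+7)n$ be the denominator belonging to $A_{j,s}$. Comparing the two averages gives

$$y_{j+1,\tau_j(s+1)}-y_{j+1,\tau_j(s)}=\frac{y_{j+1,\tau_j(s+1)}-t_{j,s}}{N}.$$

By claim 1, for large $n/m$ the numerator is at least $1$ when $j=0,1,2,3$, and at most $-1$ when $j=4,5$. By the definition of $\tau_j$, this bounds every gap except $y_{4,2}-y_{4,1}$ and $y_{5,2}-y_{5,1}$. Those two are close to $28-\eta$ and $1$. This proves the claim.

It remains to check the declared lists. By claim 2, $t_{j,s'}>y_{j,s}$ exactly when $s'\ge s$, and the distance between them is always at least $\gamma/n$. Every other comparison is strict at the nominal values, with a gap bounded below in terms of $W$. By claim 1 it keeps its sign, and a margin of at least $\gamma/n$, when $n/m$ is large.

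Thus $A_{j,s}$ is exactly the list of thresholds above $y_{j,s}$. Properties 2 and 3 follow. ∎

## 5. Adding more coordinates

The schedule $\nu_j$ was imposed from outside. We now let the coordinates supply it to each other. Coordinate $l$ will read coordinate $\pi(l)$, where $\pi(1)=2$ and $\pi(l)=1$ for $l\ge2$.

Choose a large integer $K\ge150$ depending on $d$, and put $W=dK^2$. Then choose a large even integer $L$ depending on $d$ and $K$, and put $n=Lm$. Neither $K$ nor $L$ depends on $m$.

Let $m_l$ be the largest power of the $l$-th prime that is at most $m$. For large $m$ these numbers are at least 2. They are pairwise coprime, and $\prod_l m_l\ge m^d/C$ for a constant $C$ depending on $d$. Lemma 4.1, applied with $m_l$, gives thresholds and positions $y^{(l)}_{j,s}$ for coordinate $l$.

For each $l$, the system contains the following functions.

1. $35-u_l$, with mass $n$.
2. For $t=-14$ and $t=-4$, the two functions $K(t-u_{\pi(l)})\pm(55-u_l)$, each with mass $n/2$.
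3. For each threshold $t$ of coordinate $l$, the function $t-u_l$ with mass $h_t$. For $t=-14$ and $t=-4$, this mass is reduced by $K^2n\,|\pi^{-1}(l)|$, which leaves it positive.

Counting copies, there are $O(n)$ functions, and their coefficients are bounded independently of $m$.

Call $u$ *safe* if $u\in[-16,29]^d$ and no coordinate is within $1/2$ of $-14$ or $-4$.

**Lemma 5.1.** *If $u$ is safe, then $T(S(u))_l=\varphi_\nu(u_l)$. Here $\varphi_\nu$ uses the thresholds of coordinate $l$, and $\nu$ is the number of $t\in\{-14,-4\}$ with $t>u_{\pi(l)}$.*

*Proof.* The functions of type 1 are positive at $u$. Together with the term $50n\langle\mathbf 1,u\rangle$, they contribute $\frac n2\sum_l(-15-u_l)^2$ to the objective, up to a constant.

At a safe point, $K|t-u_{\pi(l)}|\ge75$ and $|55-u_l|\le71$. So both members of a pair of type 2 have the sign of $t-u_{\pi(l)}$. When they are counted, their cross terms cancel, and they contribute

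$$\tfrac12K^2n\,(t-u_{\pi(l)})^2+\tfrac12n\,(55-u_l)^2.$$

The terms of the first kind restore the mass removed in type 3. The objective therefore separates over the coordinates, and its minimizer is given by (4). ∎

Say that $u$ is in *phase $j$* if $u_1=y^{(1)}_{j,s_1}$ and $u_l=y^{(l)}_{j+3,s_l}$ for $l\ge2$, for some states $s_1,\dots,s_d$.

**Corollary 5.2.** *The $6\prod_l m_l$ points in the six phases form a single cycle of $u\mapsto T(S(u))$. Their sets $S(u)$ are distinct and $C$-stable, with $C$ independent of $m$.*

*Proof.* For large $L$ these points are safe. When coordinate $l$ is at stage $j$, coordinate $\pi(l)$ is at stage $j+3$. The latter lies below $-14$ if $j=3$, between $-14$ and $-4$ if $j=4$, and above $-4$ otherwise. So Lemma 5.1 supplies $\nu=\nu_j$.

By Lemma 4.1, six steps act on each $s_l$ as an $m_l$-cycle. The Chinese remainder theorem gives a single cycle. Its points have distinct successors, so their sets are distinct.

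The functions of type 1 give $\sum_{i\in S}a_ia_i^\top\succeq nI$. Functions of types 1 and 2 are bounded away from zero at safe points. Lemma 4.1 gives the margin $\gamma/n$ for type 3. ∎

## 6. Stopping and starting

In this section $\simeq$ denotes equality up to $O(1/L)$, with a constant depending only on $d$ and $K$.

Let $v$ be the point of phase 0 with every $s_l=1$, and put

$$g(u)=2u_1+\frac1{d-1}\sum_{l\ge2}u_l.$$

Then $g(v)\simeq-30$. Every other point of phase 0 has $g\ge g(v)+2\gamma/((d-1)n)$. In the other five phases, the nominal value of $g$ is at least $-15$. Hence the function

$$r_{\rm stop}(u)=g(v)+\frac{\gamma}{(d-1)n}-g(u)$$

is positive at $v$ and negative on the rest of the cycle, with margin at least $\gamma/((d-1)n)$. We include it in the second system only, with mass $10(d-1)n$.

**Claim 1.** In the second system, the orbit of $v$ reaches a fixed point through $C$-stable sets.

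> One extra push at the end of the count stops the oscillation.

*Proof of claim 1.* At $v$, coordinate 1 is at stage 0. The others are at stage 3, below their switches. Discard the unit masses, whose total is $O(n/L)$, and move the switches and $r_{\rm stop}$ to their nominal values. This changes the next point by $O(1/L)$, because the matrix $\sum_{i\in S}a_ia_i^\top$ remains at least $nI$. Equation (3) becomes

$$(3W+4)(\xi_1-u_1)+20(d-1)r=0,\qquad 112-(W+4)u_l+10r=0\quad(l\ge2),$$

where $r=-30-g(u)$. Eliminating $u$ gives

$$r\Big(1+\frac{40(d-1)}{3W+4}+\frac{10}{W+4}\Big)=-30-2\xi_1-\eta.$$

As $K\to\infty$, we get $r\to-18$, $u_1\to-6$ and $(W+4)u_l\to-68$. So for large $K$,

$$-7<u_1<\xi_1,\qquad -1<u_l<0\quad(l\ge2).$$

Now take $L$ large. In the true successor of $v$, coordinate 1 lies between $-7$ and $y^{(1)}_{1,1}$, so it has the same thresholds above it as $y^{(1)}_{1,1}$. Each other coordinate lies between $-1$ and its stage 3 thresholds. All coordinates are bounded away from every threshold.

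From here on the points are safe and have $g\ge-15$. So $r_{\rm stop}$ is negative and Lemma 5.1 applies. Coordinate 1 always has $\nu=0$. The others have $\nu=1$ for one step and $\nu=0$ afterwards. The next four points are:

| | first | second | third | fourth |
|---|---|---|---|---|
| $u_1$ | $y^{(1)}_{2,1}$ | $y^{(1)}_{3,1}$ | $\simeq2/(W+2)$ | $\simeq1$ |
| $u_l$, $l\ge2$ | $\simeq57/(W+3)$ | $\simeq1$ | $\simeq1$ | $\simeq1$ |

For large $L$, no threshold lies in $[1/(W+2),2]$. So the last two points have the same set $S_*$, and the last point is fixed. Every entry of the table is either a position from Lemma 4.1 or is bounded away from all thresholds. This gives stability. ∎

The set $S_*$ does not contain the copies of $r_{\rm stop}$. It is therefore fixed and stable in the first system too.

Let $u^0$ be the point three steps after $v$ on the cycle of Corollary 5.2.

**Claim 2.** In either system, we can add $m$ copies of one function so that $T(S_0)=u^0$. This function is below $-1$ on $[-16,29]^d$, and its coefficients are bounded independently of $m$.

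> These functions aim the first step and are never used again.

*Proof of claim 2.* Let $b=\sum_i r_i(u^0)a_i-50n\mathbf 1$, summing over all functions present so far. The pairs separate as in Lemma 5.1, so the three thresholds of mass $Wn$ dominate:

$$b_l/n=-3W(6+u^0_l)+O_d(1).$$

The last term is bounded independently of $K$ once $L$ is large. Since $u^0_1\simeq0$ and $u^0_l\simeq-15$ for $l\ge2$,

$$\langle b,\mathbf 1\rangle/n=9W(3d-5)+O_d(1)\ge1$$

for large $K$. Also $|b|\le C_1n$, where $C_1$ depends only on $d$ and $K$. Add $m$ copies of

$$r_{\rm start}(u)=-\frac{\langle b,\mathbf 1\rangle}{m}-\frac{\langle b,u-u^0\rangle}{\langle b,\mathbf 1\rangle}.$$

They contribute $-b$ to $\sum_i r_i(u^0)a_i$, so $u^0$ solves (3) for the full set. On the cube, $r_{\rm start}\le-L+45\sqrt d\,C_1<-1$ for large $L$. The coefficients are bounded in terms of $d$, $K$ and $L$. ∎

The first run now follows the cycle forever. The second follows it for $6\prod_l m_l-3$ steps, arrives at $v$, and then goes to $S_*$. The set $S_0$ is stable because $T(S_0)=u^0$. Proposition 3.1 is proved.

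## 7. Proof of the theorems

**Upper bounds.** Every set $S(\omega)$ is also the set of an open region of the arrangement of hyperplanes $w_i=0$. To see this, lower $\rho$ slightly, or in the minimum variance case dilate $\theta$ slightly. The full set of assets occurs too. At most $p$ hyperplanes cut $\mathbf R^d$ into at most $\sum_{j\le d}\binom pj$ regions. We apply this with $d=k+1$ and $d=k$.

**Lower bound in Theorem 2.1.** Take either system of Proposition 3.1 with $d=k+1$. Define $P:\mathbf R^d\to\mathbf R^k$ by $(Pa)_l=a_l-a_d$. Its kernel is spanned by $\mathbf 1$. Fix $0<\lambda<\varepsilon/(2C)$ and a large integer $R$. For each function $r_i$, create $R$ identical assets with

$$\beta_i=\mathbf 1+\lambda Pa_i,\qquad \alpha_i=\langle\mathbf 1,\beta_i\rangle+\kappa t_i,\qquad \delta_i=\delta,$$

where

$$\kappa=\frac{\delta^2}{50\,nd\,\sigma^2R}.$$

Set $\mu=k$. Change variables by the affine bijection

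$$\kappa u=\big(\langle\mathbf 1,\theta-\mathbf 1\rangle-\rho\big)\mathbf 1+\lambda P^\top(\theta-\mathbf 1).$$

Then $\theta=\mathbf 1+\kappa Hu$ with $H=\lambda^{-1}(PP^\top)^{-1}P$. Since $\langle a_i,\mathbf 1\rangle=1$, we also have $\delta^2w_i(\omega)=\kappa r_i(u)$. So $S(\omega)$ consists of the copies of $S(u)$.

Fix a $C$-stable set $S$, and let $z(u)$ be the left side of (3). Define

$$Jz=\Big(\tfrac1d\big(\langle z,\mathbf 1\rangle\mathbf 1+\lambda Pz\big),\ \lambda\langle\mathbf 1,Pz\rangle\Big).$$

The equations (2) become

$$Jz(u)=(\mathbf 1,0)+\kappa\Big(Hu,\ -\frac1{50n}\sum_{i\in S}t_ir_i(u)\Big).$$

If $Jz=0$, summing the first $k$ components and using the last gives $\langle z,\mathbf 1\rangle=0$. Then $Pz=0$, so $z=0$. Thus $J$ is invertible. Since $J\mathbf 1=(\mathbf 1,0)$, the equations read

$$z(u)=\mathbf 1+\kappa E_S(u).\tag{5}$$

Here $E_S$ is affine. Its coefficients are bounded independently of $m$, $R$ and $S$, because $|S|\le Cn$.

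By stability, $z(u)-\mathbf 1=-M(u-T(S))$ with $M\succeq I/50$, and $|T(S)|\le C$. For small $\kappa$, equation (5) therefore has a unique solution, within $O(\kappa)$ of $T(S)$. Each $r_i$ at this solution differs from $r_i(T(S))$ by $O(1/(Rn))$.

Choose $R$, independently of $m$, so that this difference is less than the margin $1/(Cn)$. Then no sign changes, and $S(\omega_S)$ consists of the copies of $S(T(S))$.

The orbit of $\omega_0$ thus reproduces the run, and $\omega_{S_*}$ is a proper fixed point. The market has at most $RC^2m$ assets. Taking $m=\lfloor p/(RC^2)\rfloor$ proves (a) and (b).

Note that $\sum_{i\in S}w_i$ is a positive multiple of $\langle z,\mathbf 1\rangle=d+O(\kappa)$. So every step solves the long-short version of (1) on $S$, with a positive multiplier on the return constraint. In particular, $\omega_0$ represents the classical long-short solution.

**Lower bound in Theorem 2.2.** Now let $d=k$ and $G=\mathbf 1\mathbf 1^\top+\lambda I$. For each $r_i$, create $R$ assets with $\delta_i=\delta$ and

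$$\beta_i=\frac{Ga_i}{1+\kappa t_i}=\frac{\mathbf 1+\lambda a_i}{1+\kappa t_i},\qquad \kappa=\frac{\delta^2}{50\,n(d+\lambda)^2\sigma^2R}.$$

For large $R$, the loadings are within $\varepsilon$ of 1. Put $G\theta=\mathbf 1+\kappa u$. Then $\delta^2w_i=\kappa r_i(u)/(1+\kappa t_i)$, and the first equation of (2) becomes

$$\frac1{50n}\sum_{i\in S}\frac{r_i(u)a_i}{(1+\kappa t_i)^2}=\mathbf 1+\kappa(d+\lambda)^2G^{-2}u.$$

This has the form (5), so the same argument applies.

**Perturbations.** Each example is determined by finitely many nonsingular linear systems and strict inequalities. These survive small changes of the data. In particular, the identical assets can be given distinct betas. ∎

## 8. Comparison with brute force

By Theorem 2.1, iteration has the same worst-case order of evaluations of $\psi$ as enumerating the regions. A random start does not repair this.

**Corollary 8.1.** *Fix $k,\sigma,\delta,\varepsilon$, and start the iteration in a uniformly random open region. In the markets constructed for Theorem 2.1(a), it fails to converge with probability bounded away from zero as $p\to\infty$. In those constructed for Theorem 2.1(b), the expected number of steps to a proper fixed point is $\Omega(p^{k+1})$, where failure counts as infinitely many steps.*

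*Proof.* The map is constant on each region. Each long orbit visits $\Omega(p^{k+1})$ distinct open regions, out of $O(p^{k+1})$ in total. In case (a), a start in any region of the cycle stays on the cycle. In case (b), a start in any region from the first half of the orbit must traverse the second half. ∎

The difficulty belongs to the iteration. For fixed $k$, introducing $B^\top x$ as new variables makes (1) a separable quadratic program with a fixed number of linear constraints, which Megiddo and Tamir (1993) solve in linear time. We have not determined the best constant $c$, and our results do not describe markets drawn at random.

## References

[AS] *Analytic Solutions to the Markowitz Problem*. Manuscript, December 1, 2021.

N. F. Armijo, Y. Bello-Cruz and G. Haeser (2022). On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945.

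I. Ben Gharbia and J. C. Gilbert (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.* 134.

R. Clarke, H. de Silva and S. Thorley (2011). Minimum-variance portfolio composition. *J. Portfolio Management* 37.

R. Cominetti, W. F. Mascarenhas and P. J. S. Silva (2014). A Newton's method for the continuous quadratic knapsack problem. *Math. Program. Comput.* 6.

F. E. Curtis, Z. Han and D. P. Robinson (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.* 60.

J.-P. Dussault, M. Frappier and J. C. Gilbert (2019). A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. *EURO J. Comput. Optim.* 7.

N. Gunther, A. Kercheval and O. Sowunmi (2026). Understanding the long-only minimum variance portfolio. arXiv:2603.07692.

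M. Hintermüller, K. Ito and K. Kunisch (2002). The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* 13.

A. Kercheval and O. Sowunmi (2026). The long-only minimum variance portfolio in a one-factor market: theory and asymptotics. arXiv:2604.09986.

M. Kiwi, R. Ndoundam, M. Tchuente and E. Goles (1994). No polynomial bound for the period of the parallel chip firing game on graphs. *Theoret. Comput. Sci.* 136.

N. Megiddo and A. Tamir (1993). Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.* 13.

C. Michelot (1986). A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbf R^n$. *J. Optim. Theory Appl.* 50.
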